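# Learning Average-reward Linear MDPs without the Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of infinite-horizon average-reward linear MDPs behaves when the Bellman optimality equation need not have a bounded solution. Let $V_n$ be the optimal $n$-step value, $d$ the feature dimension and $T$ the number of interactions. For every natural envelope $\operatorname{sp}(V_n)\le s(n)$, the minimax regret is
$$\widetilde\Theta\Big(d\sqrt T\,\max_{n\le T/d^2}\frac{s(n)}{\sqrt n}\Big).$$
The Bellman equation forces $\operatorname{sp}(V_n)$ to be bounded. Our result shows that it can grow like $\sqrt n$ at no cost beyond logarithmic factors, and that this threshold is sharp: for $s(n)=n^\alpha$, the rate is $d\sqrt T$ if $\alpha\le 1/2$ and $d^{2-2\alpha}T^\alpha$ otherwise. We also show that a single algorithm has $\widetilde O(\sqrt T)$ regret in every linear MDP whose optimal average reward does not depend on the initial state. The algorithm is not computationally efficient.

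## 1 Introduction

Regret bounds for average-reward reinforcement learning usually start from a bounded solution $v^*$ of the Bellman optimality equation and measure difficulty by its span $\operatorname{sp}(v^*)$. For linear Markov Decision Processes (MDPs), Wei et al. (2021) obtain regret $\widetilde O(\operatorname{sp}(v^*)\sqrt{d^3T})$ in this way, and later work keeps their assumption.

Two observations in their paper suggest that the assumption deserves a closer look. First, the condition they identify as necessary for learning is weaker: it asks only that the optimal average reward, or *gain*, be the same from every state. With infinitely many states the two conditions differ, even for $d=3$ and two actions (Example 1). Second, their finite-horizon reduction uses the equation only through its consequence $|V_n-nJ^*|\le\operatorname{sp}(v^*)$, where $J^*$ is the optimal gain. Unlike $v^*$, the optimal $n$-step value $V_n$ always exists. We therefore ask: *how fast can $\operatorname{sp}(V_n)$ grow before learning becomes harder?*

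One might expect any polynomial growth to hurt. If $\operatorname{sp}(V_n)\approx n^\alpha$, planning with horizon $n$ loses about $Tn^{\alpha-1}$, and an optimal span-based bound adds $\sqrt{n^\alpha T}$. Balancing the two gives $T^{1/(2-\alpha)}$, which exceeds $\sqrt T$ for every $\alpha>0$.

We show that the true rate is $T^{\max\{1/2,\alpha\}}$. More generally, regret is governed by
$$M=\max\Big\{1,\ \max_{1\le n\le T/d^2}\frac{\operatorname{sp}(V_n)}{\sqrt n}\Big\}.\tag{1}$$
Our algorithm, Relaxed Optimism with Block Elimination (ROBE), has regret $\widetilde O(dM\sqrt T)$ in every linear MDP if $M$ is known, and $\widetilde O(dM^2\sqrt T)$ otherwise. The main step constructs an approximate bias function whose span may be large, but whose variance per step is $\widetilde O(M^2)$ along any trajectory with small regret. (Section 3)

A matching lower bound holds for every envelope of $\operatorname{sp}(V_n)$. We also show that it is essential to control $V_n$ from both sides. Under the one-sided condition $V_n\ge nJ^*-\sqrt n$, the rate $T^{2/3}$ from the calculation above cannot be improved. (Section 4)

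Finally, we return to the necessary condition. In a linear MDP, constant optimal gain always yields a bounded solution of the Bellman *inequality*, and this is enough for $\widetilde O(\sqrt T)$ regret. (Section 5)

Table 1 compares these results with earlier ones.

**Table 1.** Regret in average-reward linear MDPs, up to logarithmic factors. When the Bellman equation holds, $M^2\le\max\{1,4\operatorname{sp}(v^*)\}$, and $M$ can equal $1$ while $\operatorname{sp}(v^*)$ is arbitrarily large.

| Algorithm | Regret | Condition on the MDP | Known to the learner |
|---|---|---|---|
| FOPO (Wei et al., 2021) | $\operatorname{sp}(v^*)\sqrt{d^3T}$ | Bellman equation | $\operatorname{sp}(v^*)$ |
| Hong and Tewari (2025), efficient | $\operatorname{sp}(v^*)\sqrt{d^3T}$ | Bellman equation | $\operatorname{sp}(v^*)$ |
| ROBE (Theorem 5) | $dM\sqrt T$, minimax optimal | none | $M$ |
| ROBE (Theorem 5) | $dM^2\sqrt T$ | none | nothing |
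| ROBE (Corollary 10) | $dh\sqrt T$, with $h$ finite and independent of $T$ | constant optimal gain | nothing |

**Related work.** For linear MDPs (Jin et al., 2020) in the average-reward setting, Hong et al. (2025) and Hong and Tewari (2025) match the bound of FOPO using value iteration. He et al. (2024) treat general function classes. All of them assume the Bellman equation. Wu et al. (2022) prove an $\Omega(d\sqrt{DT})$ lower bound for linear mixture MDPs of diameter $D$. Our hard instance is a version of their two-state construction, which goes back to Jaksch et al. (2010), with rescaled rewards.

In the tabular case, span-based bounds begin with Bartlett and Tewari (2009) and reach the optimal rate in Zhang and Ji (2019) and Boone and Zhang (2024). Zamir et al. (2026) replace the span in the leading term by a cumulative variance, which they bound by roughly $\operatorname{sp}(v^*)T$. Fruit et al. (2018) truncate spans in order to compete with policies of small bias. With a generative model, Zurek and Chen (2025) trade the span of a comparator against its suboptimality. Proposition 8 shows that a trade-off of this kind cannot by itself give our rate. Sublinear recovery conditions appear in work on asymptotic optimality, such as Ryabko and Hutter (2008).

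The closest idea comes from probability theory. Maxwell and Woodroofe (2000) prove a central limit theorem for Markov chains whose Poisson equation has no solution, provided that conditional expectations of $n$-step sums grow slightly more slowly than $\sqrt n$; see also Peligrad and Utev (2005). We borrow their device of comparing approximate solutions at consecutive dyadic scales. Their chain is stationary and uncontrolled, whereas we need a bound for a nonlinear operator and an arbitrary learner.

ROBE maximizes the gain over a confidence set, as FOPO does. It aggregates Bellman errors in the spirit of Jiang et al. (2017). It weights them by test functions, as in Zanette and Wainwright (2022), and clips those weights, as in Zhang et al. (2021b).

## 2 Preliminaries

An MDP has a Borel state space $\mathcal X$, a finite action set $\mathcal A$, an unknown reward $r:\mathcal X\times\mathcal A\to[-1,1]$ and an unknown kernel $p$. At time $t=1,\dots,T$, the learner sees $x_t$, plays $a_t$, receives $r_t=r(x_t,a_t)$ and moves to $x_{t+1}\sim p(\cdot|x_t,a_t)$. There are no resets.

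All functions on states or state-action pairs are bounded and measurable. We write $\operatorname{sp}(v)=\sup v-\inf v$ and
$$Pv(x,a)=\int v(x')\,p(\mathrm dx'|x,a),\qquad \mathcal Tv(x)=\max_a\,\{r(x,a)+Pv(x,a)\}.$$
The function $V_n=\mathcal T^n0$ is the best expected $n$-step reward over all history-dependent policies.

For a stationary policy $\pi$, let $J^\pi(x)=\liminf_n\frac1n\mathbb E^\pi_x\sum_{t\le n}r_t$. We consider two regrets:
$$\operatorname{Reg}_T=T\sup_\pi J^\pi(x_1)-\sum_{t=1}^Tr_t,\qquad \operatorname{Reg}^+_T=\sup_xV_T(x)-\sum_{t=1}^Tr_t.$$
The first is that of Wei et al. (2021). Since $V_{kT}\le k\sup V_T$ for all $k$, we have $\operatorname{Reg}_T\le\operatorname{Reg}_T^+$.

**Assumption 1 (Linear MDP).** There are a known bounded map $\Phi:\mathcal X\times\mathcal A\to\mathbb R^d$, an unknown vector $\mu$ of finite signed measures and an unknown $\theta\in\mathbb R^d$ such that $p(\cdot|x,a)=\Phi(x,a)^\top\mu(\cdot)$ and $r(x,a)=\Phi(x,a)^\top\theta$.

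The space $\mathcal F=\{\Phi^\top w:w\in\mathbb R^d\}$ contains $r$, every $Pv$, and the constant $1=P1$. After removing redundant coordinates and changing basis, we may assume (Wei et al., 2021, Lemma 8) that
$$\|\Phi(x,a)\|_2\le1\quad\text{and}\quad\|w\|_2\le\sqrt d\,\|\Phi^\top w\|_\infty\quad\text{for all }x,a,w.\tag{2}$$
We assume $T\ge d^2$ throughout.

The Bellman optimality equation is $\mathcal Tv^*=v^*+J^*$. It implies $\|V_n-nJ^*\|_\infty\le\operatorname{sp}(v^*)$ (Wei et al., 2021, Lemma 13). Hence
$$\operatorname{sp}(V_n)\le2\min\{n,\operatorname{sp}(v^*)\}\le2\sqrt{n\operatorname{sp}(v^*)},$$
which is the comparison used in Table 1. We do not assume this equation, and it can fail in simple linear MDPs.

**Example 1.** Fix $\alpha\in(0,1)$ and let $k=\alpha/(1-\alpha)$. The states are offers $x\in[0,1]$ and an absorbing state $\dagger$ with zero reward. Rejecting an offer pays $0$. Accepting it pays $1$ and leads to $\dagger$ with probability $x^k$. Unless absorbed, the learner next receives a uniformly random offer.

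This MDP is linear in three features: the constant, the reward and the survival probability. Appendix B verifies that $n^\alpha/e\le\operatorname{sp}(V_n)\le3n^\alpha$. Every policy has gain $0$, yet the Bellman equation has no bounded solution.

## 3 The ROBE Algorithm

We first construct a substitute for $v^*$ and then show how to learn with it.

### 3.1 A relaxed Bellman equation

The results of this subsection hold for any MDP. We split the Bellman equation into two inequalities, and allow one of them an error that shrinks as the span grows.

**Definition 1.** Let $J\in[-1,1]$ and $h,\kappa\ge1$. An MDP is *$(J,h,\kappa)$-regular* if

1. some $u$ with $\operatorname{sp}(u)\le h$ satisfies $\mathcal Tu\ge u+J$;
2. for every $b\in[1,h]$, some $\bar u_b$ with $\operatorname{sp}(\bar u_b)\le b$ satisfies $\mathcal T\bar u_b\le\bar u_b+J+\kappa/b$.

The choice $\bar u_b=0$ works whenever $\kappa/b\ge2$, so the second condition is automatic for $\kappa=2h$. Slow growth of $\operatorname{sp}(V_n)$ gives a value of $\kappa$ that does not grow with $h$.

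**Lemma 1.** *For every integer $1\le n\le T/d^2$, there is a $J$ such that the MDP is $(J,\,6M\sqrt n,\,51M^2)$-regular and $\sup V_T\le TJ+5MT/\sqrt n$.*

A learner can test an equation against data more easily than a family of inequalities. To recover an equation, define the soft threshold
$$\sigma_\epsilon(y)=\max\{\min\{y,0\},\ y-\epsilon\}.$$
It is nondecreasing and 1-Lipschitz, and it satisfies $y-\epsilon\le\sigma_\epsilon(y)\le y$ and $|\sigma_\epsilon(y)|\le|y|$.

**Lemma 2.** *In a $(J,h,\kappa)$-regular MDP, there are $v^\circ$ and $q^\circ$ with $\|v^\circ\|_\infty\le h$ and $\|q^\circ\|_\infty\le3h$ such that*
$$J+q^\circ=r+Pv^\circ,\qquad v^\circ=\sigma_{\kappa/h}\big(\max_aq^\circ(\cdot,a)\big).\tag{3}$$
*In particular, $\mathcal Tv^\circ\le v^\circ+J+\kappa/h$. Under Assumption 1, $q^\circ\in\mathcal F$.*

The cost of testing Eq. (3) depends on the noise in $v^\circ(x_{t+1})$. For a time interval $I\subseteq\{1,\dots,T\}$, define
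$$W_I(f)=\sum_{t\in I}\big(f(x_{t+1})-Pf(x_t,a_t)\big)^2,\qquad G_I=\Big(\sum_{t\in I}(J-r_t)\Big)_+ .$$
Fix $\delta\in(0,1)$ and put $\ell=4\log(8T/\delta)$. The next lemma is the source of the threshold at $\sqrt n$.

**Lemma 3.** *Suppose the MDP is $(J,h,\kappa)$-regular, where $h\le2T$ is a power of two. For any learner, with probability at least $1-\delta/3$, every interval $I$ satisfies*
$$W_I(v^\circ)\le100\,\kappa|I|\log_2^2(2h)+600\,hG_I+4\cdot10^5h^2\ell .$$

The usual total-variance argument gives a leading term $h|I|$. To replace $h$ by $\kappa$, we write $v^\circ$ as a telescoping sum of differences between the functions $\bar u_b$ at consecutive dyadic scales. The reward cancels from the drift of each difference. At scale $b$, what remains has span $O(b)$ and average drift $O(\kappa/b)$, apart from the learner's own shortfall. The product of these two quantities bounds the variance per step, and it is $O(\kappa)$ at every scale.

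### 3.2 Algorithm and guarantees

ROBE has one tuning parameter $B\ge1$. A *level* is a pair $(h,\kappa)$ of numbers in $\{1,2,4,\dots\}$ with $h\le2B$ and $\kappa\le2h$. A *candidate* at this level is a pair $(q,\hat J)\in\mathcal F\times[-1,1]$ with $\|q\|_\infty\le3h$. Its value function, temporal difference and Bellman error are
$$v=\sigma_{\kappa/h}\big(\max_aq(\cdot,a)\big),\qquad e_t=q(x_t,a_t)+\hat J-r_t-v(x_{t+1}),\qquad E=q+\hat J-r-Pv .$$
For a fixed candidate, the conditional mean of $e_t$ is $E(x_t,a_t)$. Moreover, $E\in\mathcal F$, and both $|e_t|$ and $\|E\|_\infty$ are at most $8h\le16B$. We test candidates with the weights
$$\Omega=\big\{\operatorname{clip}_{[-1,1]}(f):\ f\in\mathcal F,\ \|f\|_\infty\le16BT\big\}.$$

---

**Algorithm 1: ROBE**

**Parameters:** $K=\lceil d\ell\rceil$, $\ \Gamma=2K\ell$, $\ \lambda=10^5B$, $\ N=\lambda^2\Gamma$, $\ \beta=7\lambda\Gamma$, $\ R=7\beta$, $\ L_\kappa=\lceil dB^2/\kappa\rceil$.

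**Initialize:** an empty list $\mathcal I_{h,\kappa}$ of time intervals for each level.

Repeat until time $T$:

1. Among all levels with $|\mathcal I_{h,\kappa}|<K$ and all their candidates, maximize $\hat J-R/L_\kappa$ subject to
$$\sum_{t\in I}e_t^2\le N\qquad\text{for all }I\in\mathcal I_{h,\kappa},\tag{4}$$
$$\sum_{I\in\mathcal I_{h,\kappa}}\Big(\sum_{t\in I}\omega(x_t,a_t)\,e_t\Big)^2\le\beta^2\qquad\text{for all }\omega\in\Omega.\tag{5}$$
2. Start a new block and play $a_t\in\arg\max_aq(x_t,a)$ for up to $L_\kappa$ steps.
3. If the sum of $\hat J-r_t$ over the block exceeds $R$ at any step, the block *fails*. End it at once and append its time interval to $\mathcal I_{h,\kappa}$.

---

The feasible sets are compact, and we break ties measurably. If no candidate is feasible, the learner plays arbitrarily from then on.

Each candidate promises a reward of $\hat J$ per step, and ROBE stores only the blocks in which that promise is broken. The objective is the reward per step that a completed block guarantees. Constraint (4) discards candidates whose temporal differences are noisier than Lemma 3 allows. Constraint (5) then forces small Bellman errors on all stored blocks of the level.

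The analysis concerns a single level at which the MDP is regular. We show that $(q^\circ,J)$ stays feasible there, and that each failure exposes a new direction in feature space. That level therefore never reaches $K$ failures. Every other level has at most $K$ failures by construction.

**Theorem 4.** *Suppose Assumption 1 holds and the MDP is $(J,h,\kappa)$-regular with $h\le B$. With probability at least $1-\delta$, ROBE ensures*
$$\sum_{t=1}^T(J-r_t)=O\Big(d^2B\,\ell^5+\frac{\kappa T}{B}\,\ell^2\Big).$$

Combining this with Lemma 1 gives our main upper bound.

**Theorem 5.** *Under Assumption 1 alone, for every $B\ge1$, ROBE ensures with probability at least $1-\delta$ that*
$$\operatorname{Reg}_T\le\operatorname{Reg}_T^+=O\Big(d^2B\,\ell^5+\frac{M^2T}{B}\,\ell^2\Big).$$
*The bound is $\widetilde O(dM\sqrt T)$ for $B=M\sqrt T/d$, and $\widetilde O(dM^2\sqrt T)$ for $B=\sqrt T/d$.*

The theorem needs no assumption on the gain. An MDP with a costly trap simply has a large value of $M$.

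## 4 Lower Bounds

Call $s:\mathbb N\to[1,\infty)$ an *envelope* if $s(1)\le2$, $s$ is nondecreasing, and $s(n)/n$ is nonincreasing. Let $\mathcal C(d,s)$ be the class of $d$-dimensional linear MDPs with $\operatorname{sp}(V_n)\le s(n)$ for all $n$, and put
$$M_s=\max_{n\le T/d^2}\frac{s(n)}{\sqrt n}.$$

**Theorem 6.** *Let $d\ge3$, $T\ge d^2$, and let $s$ be an envelope. For every learner, there is a communicating MDP in $\mathcal C(d,s)$, with two states and $2^{d-2}$ actions, in which*
$$\mathbb E[\operatorname{Reg}_T]\ \ge\ V_T(x_1)-\mathbb E\sum_{t=1}^Tr_t\ \ge\ \frac{dM_s\sqrt T}{162}.$$

The middle expression compares the learner with an informed policy that starts from the same state. The lower bound therefore measures the cost of learning, and is not caused by an unfavorable start.

Every MDP in $\mathcal C(d,s)$ has $M\le M_s$. Theorem 5 with $B=M_s\sqrt T/d$ and $\delta=1/T$ thus gives the following.

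**Corollary 7.** *For $d\ge3$, $T\ge d^2$ and every envelope $s$, the minimax expected regret over $\mathcal C(d,s)$ is $\widetilde\Theta(dM_s\sqrt T)$, for both $\operatorname{Reg}_T$ and $\operatorname{Reg}^+_T$. For $s(n)=n^\alpha$, it is*
$$\widetilde\Theta\big(d\sqrt T\big)\quad\text{if }0\le\alpha\le\tfrac12,\qquad\qquad\widetilde\Theta\big(d^{2-2\alpha}T^\alpha\big)\quad\text{if }\tfrac12\le\alpha\le1.$$

Since $\operatorname{Reg}_T$ asks only for the long-run reward $J^*$, it may seem enough to bound how far $V_n$ falls below $nJ^*$. The next result shows that this is false.

**Proposition 8.** *For every $T$ and every learner, there is a communicating linear MDP with $d=4$ such that $V_n\ge nJ^*-\sqrt n$ for all $n$, and yet $\mathbb E[\operatorname{Reg}_T]\ge T^{2/3}/34$. In this MDP, for every $\epsilon>0$, some $u$ with $\operatorname{sp}(u)\le1/\epsilon$ satisfies $\mathcal Tu\ge u+J^*-\epsilon$.*

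## 5 MDPs with Constant Optimal Gain

Example 1 shows that constant gain does not imply the Bellman equation. In a linear MDP, however, one of its two inequalities survives.

**Theorem 9.** *Suppose Assumption 1 holds and $\sup_\pi J^\pi(x)\ge J$ for every $x$. Then some bounded function $u$ satisfies $\mathcal Tu\ge u+J$.*

Finite dimension is essential. Consider the chain on $\{0,1,2,\dots\}$ that moves down by one with reward $-1$ until it is absorbed at $0$ with reward $0$. Its gain is zero everywhere, but $\mathcal Tu\ge u$ forces $u(x)\le u(0)-x$.

Related existence questions for finitely many states and compact action sets were studied by Bather (1973) and Schweitzer (1985). Our proof adapts the classical idea of normalizing a diverging family of value functions, and adds an induction on the feature dimension.

**Corollary 10.** *Suppose Assumption 1 holds and $\sup_\pi J^\pi(x)=J^*$ for every $x$. There is a finite $h$, depending only on the MDP, such that ROBE with $B=\sqrt T/d$ ensures $\operatorname{Reg}_T=\widetilde O(dh\sqrt T)$ with probability at least $1-\delta$.*

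This does not conflict with Section 4, where the hard instances depend on $T$.

## 6 Conclusions and Open Problems

The minimax regret of average-reward linear MDPs is determined, up to logarithmic factors, by the growth of $\operatorname{sp}(V_n)$ relative to $\sqrt n$. For a fixed MDP, constant optimal gain already gives $\widetilde O(\sqrt T)$ regret.

Like FOPO, ROBE solves a nonconvex program, and we do not know whether its guarantee can be attained in polynomial time. Our lower bound uses exponentially many actions, so the optimal dependence on $d$ with few actions also remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- P. Bartlett, A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- J. Bather (1973). Optimal decision procedures for finite Markov chains, I–III. *Adv. Appl. Probab.* 5.
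- V. Boone, Z. Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- J. He, H. Zhong, Z. Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*.
- K. Hong, W. Chae, Y. Zhang, D. Lee, A. Tewari (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.
- K. Hong, A. Tewari (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
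- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- M. Maxwell, M. Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28.
- M. Peligrad, S. Utev (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.
- D. Ryabko, M. Hutter (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoret. Comput. Sci.* 405.
- P. Schweitzer (1985). On undiscounted Markovian decision processes with compact action spaces. *RAIRO Rech. Opér.* 19.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*. arXiv:2007.11849.
- Y. Wu, D. Zhou, Q. Gu (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.
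- G. Zamir, M. Zurek, Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- A. Zanette, M. Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
- Z. Zhang, X. Ji (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.
- Z. Zhang, X. Ji, S. Du (2021a). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Z. Zhang, J. Yang, X. Ji, S. Du (2021b). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.
- M. Zurek, Y. Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*.

## A Auxiliary Lemmas for Martingales

Let $\mathbb E_t$ denote expectation given the history up to $(x_t,a_t)$. Write
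$$\xi_t(f)=f(x_{t+1})-Pf(x_t,a_t),\qquad\partial_tf=f(x_t)-Pf(x_t,a_t).$$
Both are linear in $f$ and unchanged when a constant is added to $f$. Since $W_I(f)=\sum_{t\in I}\xi_t(f)^2$, the map $f\mapsto\sqrt{W_I(f)}$ is a seminorm.

The following two lemmas are standard. Part (b) of the second is a form of the total-variance argument used, for example, by Zhang et al. (2021a).

**Lemma 11.** *Let $Y_t$ be determined by the history up to $x_{t+1}$, with $|Y_t|\le1/2$. Fix $t_0$ and $z>0$. With probability at least $1-e^{-z}$, every interval $I$ starting at $t_0$ satisfies*
$$\sum_{t\in I}(Y_t-\mathbb E_tY_t)\le\sum_{t\in I}Y_t^2+z.$$

*Proof.* For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$, so $\mathbb E_te^{Y_t-Y_t^2}\le e^{\mathbb E_tY_t}$. Thus $\exp\sum_t(Y_t-\mathbb E_tY_t-Y_t^2)$ is a nonnegative supermartingale, and Ville's inequality applies. ∎

**Lemma 12.** *Fix $t_0$, $b>0$ and $0<\eta\le1/(2b)$. Let $f$ be determined by the history up to $(x_{t_0},a_{t_0})$, with $\operatorname{sp}(f)\le b$. Each of the following holds with probability at least $1-e^{-\ell}$, simultaneously for all intervals $I$ starting at $t_0$:*

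*(a) $\ \sum_{t\in I}\partial_tf\le b+\eta W_I(f)+\ell/\eta$;*

*(b) $\ W_I(f)\le4b\sum_{t\in I}(\partial_tf)_++18b^2\ell$.*

*Proof.* Telescoping gives $\sum_I\partial_tf\le b+\sum_I\xi_t(f)$. Part (a) follows from Lemma 11 with $Y_t=\eta\xi_t(f)$.

For (b), shift $f$ into $[0,b]$. Write $m_t=Pf(x_t,a_t)$ and $\xi_t=\xi_t(f)$, so that $\xi_t^2=f(x_{t+1})^2-m_t^2-2m_t\xi_t$. Telescoping and using $f(x_t)^2-m_t^2\le2b(\partial_tf)_+$, we get
$$W_I(f)\le b^2+2b\sum_I(\partial_tf)_+-2\sum_Im_t\xi_t .$$
Lemma 11 with $Y_t=-m_t\xi_t/(4b^2)$ gives $-2\sum_Im_t\xi_t\le W_I(f)/2+8b^2\ell$. Rearranging proves (b). ∎

## B Omitted Analysis in Sections 2 and 3

**Verification of Example 1.** Since $V_n\ge0=V_n(\dagger)$, we have $\operatorname{sp}(V_n)=\sup V_n$. Put $\tau=n^{\alpha-1}$, so that $n\tau=\tau^{-k}=n^\alpha$.

The expected number of offers of size at most $\tau$ is at most $1+n\tau$. Each accepted larger offer causes absorption with probability at least $\tau^k$, so at most $\tau^{-k}$ of them are accepted in expectation. Hence $V_n\le3n^\alpha$.

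Conversely, start from a uniform offer and accept exactly those of size at most $\tau$. The absorption probability per step is at most $\tau^{k+1}=1/n$. The expected reward is therefore at least $n\tau(1-1/n)^{n-1}\ge n^\alpha/e$. ∎

### B.1 Omitted analysis in Section 3.1

**Proof of Lemma 1.** Let $\bar J=\inf_k\sup_xV_k(x)/k\in[-1,1]$. The operator $\mathcal T$ is monotone and commutes with adding constants, so $k\inf V_j\le V_{jk}\le j\sup V_k$ for all $j,k$. It follows that $\inf V_j\le j\bar J\le\sup V_j$, and hence
$$\|V_j-j\bar J\|_\infty\le M\sqrt j\qquad\text{for }j\le n.\tag{6}$$

Fix an integer $1\le m\le n$. For a policy and an initial state, let $S_j=\mathbb E\sum_{t\le j}(r_t-\bar J)$. Cutting time into pieces of length at most $m$ and using (6), we find that every policy satisfies
$$S_j\le(j/m+1)M\sqrt m\qquad\text{for all }j.\tag{7}$$
Now take the policy that repeats an optimal $m$-step policy. Each full period contributes at least $-M\sqrt m$. The first $i$ steps of a period that starts at $x$ contribute
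$$\big(V_m(x)-m\bar J\big)-\mathbb E\big[V_{m-i}(x')-(m-i)\bar J\big]\ge-2M\sqrt m,$$
where $x'$ is the state reached after those steps. For this policy, $S_j\ge-(j/m+2)M\sqrt m$.

Let $y_m$ be the optimal discounted value for the reward $r-\bar J$ and the discount $\gamma=1-1/m$. The discounted value of a policy equals $\sum_{j\ge1}(1-\gamma)\gamma^{j-1}S_j$, and these weights form a distribution with mean $m$. Thus $\|y_m\|_\infty\le3M\sqrt m$. Since $y_m=\max_a(r-\bar J+\gamma Py_m)$, we obtain
$$\operatorname{sp}(y_m)\le6M\sqrt m,\qquad\|\mathcal Ty_m-y_m-\bar J\|_\infty\le3M/\sqrt m.\tag{8}$$

Set $J=\max\{-1,\ \bar J-3M/\sqrt n\}$. The first condition of Definition 1 holds with $u=0$ if $J=-1$, and with $u=y_n$ otherwise.

For the second condition, take $\bar u_b=0$ if $b<6M$, since then $51M^2/b\ge2$. If $6M\le b\le6M\sqrt n$, take $\bar u_b=y_m$ with $m=\lfloor b^2/(36M^2)\rfloor$. Then $b^2/(72M^2)\le m\le n$, so (8) gives $\operatorname{sp}(y_m)\le b$ and
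$$\mathcal Ty_m-y_m\le J+6M/\sqrt m\le J+51M^2/b .$$

Finally, (7) with $m=n$ and $j=T$ gives $\sup V_T\le T\bar J+2MT/\sqrt n\le TJ+5MT/\sqrt n$. ∎

**Proof of Lemma 2.** Let $\epsilon=\kappa/h$, and define the monotone operator $F(v)=\sigma_\epsilon(\mathcal Tv-J)$. Shift $u$ into $[-h,0]$ and $\bar u_h$ into $[0,h]$. Then
$$F(u)\ge\sigma_\epsilon(u)=u,\qquad F(\bar u_h)\le\sigma_\epsilon(\bar u_h+\epsilon)=\bar u_h .$$
The iterates $F^k(u)$ therefore increase and stay below $\bar u_h$. Their limit $v^\circ$ takes values in $[-h,h]$. By dominated convergence and finiteness of $\mathcal A$, it satisfies $F(v^\circ)=v^\circ$.

Put $q^\circ=r-J+Pv^\circ$. Then (3) holds, $\|q^\circ\|_\infty\le2+h\le3h$, and $q^\circ\in\mathcal F$ under Assumption 1. The bound on $\mathcal Tv^\circ$ follows from $\sigma_\epsilon(y)\ge y-\epsilon$. ∎

**Proof of Lemma 3.** Write $h=2^m$. For $0\le i<m$, let $u_i$ be $\bar u_{2^i}$ shifted into $[0,2^i]$, and let $u_m=v^\circ$. For every $i\le m$, we have $\|u_i\|_\infty\le2^i$ and $\mathcal Tu_i\le u_i+J+\kappa2^{-i}$. Whatever action is played, it follows that
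$$g_{i,t}:=\partial_tu_i+J-r_t+\kappa2^{-i}\ge0 .$$
For $1\le i\le m$, the difference $D_i=u_i-u_{i-1}$ has span at most $3\cdot2^i$, and $\partial_tD_i=g_{i,t}-g_{i-1,t}+\kappa2^{-i}$. Hence
$$(\partial_tD_i)_+\le g_{i,t}+\kappa2^{-i}.\tag{9}$$

For every starting time and every $1\le i\le m$, apply Lemma 12(a) to $u_i$ with $b=2h$ and $\eta=1/(600h)$, and apply Lemma 12(b) to $D_i$. The total failure probability is at most $2mTe^{-\ell}\le\delta/3$.

Fix $I$ and let $W^*=\max_{i\le m}W_I(u_i)$. By (9) and part (a),
$$\sum_{t\in I}(\partial_tD_i)_+\le2\kappa2^{-i}|I|+G_I+2h+\eta W^*+600h\ell .$$
Part (b), together with $18(3\cdot2^i)^2\ell\le12\cdot2^i\cdot14h\ell$, gives
$$W_I(D_i)\le24\kappa|I|+12\cdot2^iA,\qquad\text{where }A=G_I+\eta W^*+616h\ell .$$
Also $W_I(u_0)\le4|I|$ and $\sum_{i\le m}2^{i/2}\le3.5\sqrt h$. The triangle inequality for $\sqrt{W_I}$ yields
$$\sqrt{W^*}\le5(m+1)\sqrt{\kappa|I|}+3.5\sqrt{12hA}.$$
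Squaring gives $W^*\le50(m+1)^2\kappa|I|+294hA$. Since $294h\eta\le1/2$, we conclude that
$$W^*\le100(m+1)^2\kappa|I|+588h\,(G_I+616h\ell),$$
which implies the lemma. ∎

### B.2 Omitted analysis in Section 3.2

Theorems 4 and 5 are trivial if $B>T$, so assume $B\le T$. We will use $K\ge2d+2$ and $\Gamma\ge2d\ell^2$. The following bound is uniform over time intervals, so it applies to the blocks that the algorithm selects.

**Lemma 13.** *Fix a level. With probability at least $1-\delta/3$, the following holds for every candidate at that level, every $\omega\in\Omega$, and all disjoint intervals $I_1,\dots,I_k$ with $k\le K$. If $\sum_{t\in I_j}e_t^2\le N$ for each $j$, then the vector $Z\in\mathbb R^k$ with entries*
$$Z_j=\sum_{t\in I_j}\omega(x_t,a_t)\big(e_t-E(x_t,a_t)\big)$$
*satisfies $\|Z\|_2\le\beta$.*

*Proof.* A ball of radius $\varrho$ in an $n$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2\varrho/\varepsilon)^n$. Let $\varepsilon=1/(38T)$. Take $\varepsilon$-nets, in the supremum norm, for $q$, for $\hat J$, and for the function $f$ that defines $\omega$. All three radii are at most $16T^2$, so the product net has at most $e^{(2d+1)\ell}$ points. Primes denote quantities computed at a net point.

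For each $k$, also take a $1/2$-net of the unit sphere of $\mathbb R^k$, of size at most $5^k$. The number of choices of $k$, the intervals, and a vector $y$ in this net is at most $\sum_{k\le K}(5T^2)^k\le e^{K\ell}$.

For each combined choice, apply Lemma 11 on $\{1,\dots,T\}$ with $z=\Gamma$ and
$$Y_t=y_j\,\omega'(x_t,a_t)\,e_t'/\lambda\quad\text{for }t\in I_j,\qquad Y_t=0\quad\text{otherwise}.$$
Here $|Y_t|\le16B/\lambda\le1/2$. The total failure probability is at most $e^{(2d+1+K)\ell-\Gamma}\le e^{-\ell}\le\delta/3$.

Now take a candidate and a weight as in the statement, and a net point within $\varepsilon$ of them. Both $|e_t-e_t'|$ and $\|E-E'\|_\infty$ are at most $3\varepsilon$. In particular,
$$\sum_{t\in I_j}(e_t')^2\le\big(\sqrt N+3\varepsilon\sqrt T\big)^2\le2N.$$
Thus $\sum_tY_t^2\le2N/\lambda^2=2\Gamma$, and $\langle y,Z'\rangle\le3\lambda\Gamma$ for every $y$ in the net of the sphere. It follows that $\|Z'\|_2\le6\lambda\Gamma$. Finally, $\|Z-Z'\|_1\le T(6\varepsilon+32B\varepsilon)\le B$, so $\|Z\|_2\le7\lambda\Gamma=\beta$. ∎

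**Proof of Theorem 4.** We first round the parameters to a level. Suppose the MDP is $(J,h_0,\kappa_0)$-regular. Let $h$ be the power of two in $[h_0,2h_0)$. Let $\kappa$ be the smaller of $2h$ and the power of two in $[2\kappa_0,4\kappa_0)$. Then the MDP is $(J,h,\kappa)$-regular. This is automatic if $\kappa=2h$. Otherwise, use $\bar u_{h_0}$ for $b\in(h_0,h]$, noting that $\kappa_0/h_0\le\kappa/b$.

Call $(h,\kappa)$ the *good level*, and take $q^\circ,v^\circ$ from Lemma 2. The pair $(q^\circ,J)$ is a candidate at this level, with $E=0$ and $e_t=-\xi_t(v^\circ)$.

We work on the intersection of three events. The first is that of Lemma 3, and the second is that of Lemma 13 for the good level. The third requires that, whenever a block of the good level starts with value function $v$,

- Lemma 12(b) holds for $v-v^\circ$ with $b=8h$, and
- Lemma 12(a) holds for $-v$ with $b=6h$ and $\eta=1/\lambda$.

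The function $v$ is known when the block starts. A union bound over starting times, using the zero function when no such block starts, shows that the third event fails with probability at most $2Te^{-\ell}\le\delta/3$.

We prove by induction over blocks that *the good level has fewer than $K$ stored intervals and $(q^\circ,J)$ is feasible there*. This is true initially. Suppose it has held at the start of every block so far. After the current block, let $I_1,\dots,I_k$ be the stored intervals of the good level, so $k\le K$. Let $(q_j,J_j)$ be the candidate played on $I_j$, with value function $v_j$ and Bellman error $E_j$. Candidates at the same level have the same penalty, so $J_j\ge J$.

*Step 1: $(q^\circ,J)$ remains feasible.* A block ends as soon as its shortfall exceeds $R$. Since $J_j\ge J$, this gives $G_{I_j}\le R+2\le50\lambda\Gamma$. Also $\kappa|I_j|\le dB^2+\kappa\le5dB^2$ and $\log_2(2h)\le\ell$. By Lemma 3,
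$$W_{I_j}(v^\circ)\le\big(250+6\cdot10^9+1.6\cdot10^6\big)B^2\Gamma\le10^{10}B^2\Gamma=N.\tag{10}$$
This is constraint (4). Constraint (5) follows from Lemma 13, because $E=0$.

*Step 2: a failed block carries a large Bellman error.* Let $S_j=\sum_{t\in I_j}|E_j(x_t,a_t)|$. On $I_j$, the actions are greedy and $\sigma_{\kappa/h}(y)\le y$, so $v_j(x_t)\le q_j(x_t,a_t)$. Therefore
$$\partial_tv_j\le E_j(x_t,a_t)+r_t-J_j.\tag{11}$$
Lemma 2 gives $\partial_tv^\circ\ge r_t-J-\kappa/h$. Subtracting, and using $J_j\ge J$, we get
$$\partial_t(v_j-v^\circ)\le|E_j(x_t,a_t)|+\kappa/h .$$
By Lemma 12(b), $W_{I_j}(v_j-v^\circ)\le32hS_j+32\kappa|I_j|+1152h^2\ell$. Combining this with (10) gives
$$W_{I_j}(v_j)\le2W_{I_j}(v^\circ)+2W_{I_j}(v_j-v^\circ)\le3N+128BS_j .$$
The block failed, so (11) and Lemma 12(a) imply
$$7\beta<\sum_{t\in I_j}(J_j-r_t)\le S_j+\sum_{t\in I_j}\partial_t(-v_j)\le S_j+6h+\frac{W_{I_j}(v_j)}\lambda+\lambda\ell\le2S_j+\beta .$$
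Hence $S_j>3\beta$.

*Step 3: the number of failures is below $K$.* Fix $i\le k$. When $(q_i,J_i)$ was chosen, it satisfied (4) and (5) on $I_1,\dots,I_{i-1}$. The weight $\omega=\operatorname{clip}_{[-1,1]}(TE_i)$ belongs to $\Omega$ and satisfies $|E_i|\le\omega E_i+1/T$. Constraint (5) and Lemma 13 therefore give
$$\Big(\sum_{j<i}\Big(\sum_{t\in I_j}|E_i(x_t,a_t)|\Big)^2\Big)^{1/2}\le2\beta+1\le3\beta.\tag{12}$$

We now use a determinant argument as in Abbasi-Yadkori et al. (2011). Write $E_i=\Phi^\top w_i$. By (2), $\|w_i\|_2\le16B\sqrt d\le\beta$. Define
$$\psi_j=\sum_{t\in I_j}\operatorname{sign}\big(E_j(x_t,a_t)\big)\,\Phi(x_t,a_t),\qquad\Lambda_i=\mathrm{Id}+\sum_{j<i}\psi_j\psi_j^\top .$$
By (12), $w_i^\top\Lambda_iw_i\le10\beta^2$. By Step 2, $\psi_i^\top w_i=S_i>3\beta$. Cauchy–Schwarz gives $\psi_i^\top\Lambda_i^{-1}\psi_i\ge0.9$, and so $\det\Lambda_{i+1}\ge1.9\det\Lambda_i$.

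Since $\sum_j\|\psi_j\|_2\le T$, we have $1.9^k\le(1+T^2)^d$. Thus $k<d\ell\le K$, which completes the induction.

*Step 4: summing the rewards.* Let $J^\dagger=J-R/L_\kappa$. By the induction, every chosen candidate, at any level $(h',\kappa')$, satisfies $\hat J-R/L_{\kappa'}\ge J^\dagger$.

A block $I$ that runs its full length without failing earns at least $|I|\hat J-R\ge|I|J^\dagger$. A failed block, or a final block cut off at time $T$, earns at least $|I|J^\dagger-R-2$. There are at most $\ell^2$ levels, each with at most $K$ failures. Therefore
$$\sum_{t=1}^T(J-r_t)\le\frac{TR}{L_\kappa}+(\ell^2K+1)(R+2).$$
Substituting $R=O(dB\ell^2)$, $L_\kappa\ge dB^2/\kappa$ and $\kappa\le4\kappa_0$ proves the theorem. ∎

**Proof of Theorem 5.** If $B<6M$, then $M^2T/B\ge T/6$, and the bound follows from $\operatorname{Reg}_T^+\le2T$. Otherwise, let
$$n=\big\lfloor\min\{T/d^2,\ B^2/(36M^2)\}\big\rfloor\ge1 .$$
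Then $6M\sqrt n\le B$, so Lemma 1 and Theorem 4 give
$$\operatorname{Reg}_T^+\le\frac{5MT}{\sqrt n}+O\Big(d^2B\ell^5+\frac{M^2T}B\ell^2\Big).$$
The first term is $O(dM\sqrt T+M^2T/B)$, and $dM\sqrt T\le d^2B+M^2T/B$. ∎

## C Omitted Analysis in Section 4

**Proof of Theorem 6.** Let $m\le T/d^2$ attain $M_s$, and set
$$k=d-2,\qquad\rho=\frac{s(m)}{2m}\le1,\qquad\Delta=\frac k{12}\sqrt{\frac mT}\le\frac1{12}.$$
Take $\mathcal X=\{0,1\}$ and $\mathcal A=\{\pm1\}^k$. For an unknown $z\in\{\pm1\}^k$, define
$$r(x,a)=\rho x,\qquad p(1|x,a)=\Big(1-\frac1m\Big)x+\frac1m\Big(\frac12+\frac\Delta k\langle a,z\rangle\Big).$$
This MDP is communicating, and it is linear in the features $(1,x,a)$.

Unrolling the recursion for $\mathbb Ex_t$ shows that, for any policy,
$$\mathbb E\sum_{t\le n}r_t=\rho x_1\sum_{j=0}^{n-1}\Big(1-\frac1m\Big)^j+\rho\sum_{t\le n}c_{n-t}\Big(\frac12+\frac\Delta k\mathbb E\langle a_t,z\rangle\Big),\tag{13}$$
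where $c_j=1-(1-1/m)^j\in[0,1]$. Playing $z$ is therefore optimal for every horizon, and $J^*=\rho(1/2+\Delta)$. Moreover, $\operatorname{sp}(V_n)\le\rho\min\{n,m\}\le s(n)$, by the two monotonicity properties of $s$.

Start from $x_1=0$. Then (13) gives $V_T(0)\le TJ^*$, which is the first inequality of the theorem.

For the second, note that the probability of changing state always lies in $[\frac1{4m},\frac3{4m}]$. Flipping one coordinate of $z$ changes it by $2\Delta/(km)$. The rewards carry no further information. Using the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ and the chain rule, the divergence between the two laws of the history is at most
$$\frac{64T\Delta^2}{k^2m}=\frac49 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $z$, it follows that $\Pr(a_{t,i}\ne z_i)\ge1/4$ for all $t$ and $i$. Hence $\mathbb E[1-\langle a_t,z\rangle/k]\ge1/2$. Also $\sum_{j=0}^{T-1}c_j\ge T-m\ge8T/9$. By (13), some $z$ satisfies
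$$V_T(0)-\mathbb E\sum_{t\le T}r_t\ge\frac49\rho\Delta T=\frac{kM_s\sqrt T}{54}\ge\frac{dM_s\sqrt T}{162}.\qquad∎$$

**Proof of Proposition 8.** Let $m=\lfloor T^{1/3}\rfloor$ and $\Delta=\frac1{12}\sqrt{m/T}$, so that $\Delta m\le1/12$. Take $\mathcal X=\{0,1\}$, $\mathcal A=\{-1,0,1\}$ and $x_1=0$. For an unknown $z\in\{\pm1\}$, define
$$r(x,a)=|a|(2x-1),\qquad p(1|x,a)=x-\frac{r(x,a)}{2m}+\frac{\Delta az}m .$$
The MDP is communicating and linear in $(1,x,a,r)$. Action $0$ keeps the state fixed and pays $0$. The other actions have the transitions of the previous proof with $k=1$.

The function $v^*(x)=2mx$ satisfies
$$r(x,a)+Pv^*(x,a)-v^*(x)=2\Delta az.\tag{14}$$
It therefore solves the Bellman equation with $J^*=2\Delta$, and $V_n\ge nJ^*-2m$. Action $0$ gives $V_n\ge0$. Hence
$$nJ^*-V_n\le2\min\{\Delta n,m\}\le2\sqrt{\Delta mn}\le\sqrt n .$$
For the claim about $u$, take $u=0$ if $\epsilon\ge2\Delta$. Otherwise take $u=v^*$, whose span is $2m\le1/(6\Delta)\le1/\epsilon$.

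The divergence calculation of the previous proof gives $\Pr(a_t\neq z)\ge1/4$ for uniformly random $z$. Summing (14) and using $v^*(x_1)=0\le v^*(x_{T+1})$, we get
$$\mathbb E[\operatorname{Reg}_T]\ge2\Delta\sum_{t\le T}\mathbb E[1-a_tz]\ge\frac{\Delta T}2=\frac{\sqrt{mT}}{24}\ge\frac{T^{2/3}}{34}.$$
The same bound holds for at least one of the two values of $z$. ∎

## D Omitted Analysis in Section 5

**Proof of Theorem 9.** For $\gamma\in(0,1)$, let $v_\gamma$ be the unique fixed point of the monotone contraction
$$v\mapsto\min\Big\{0,\ \max_a\,(r-J+\gamma Pv)\Big\}.$$
Since $v_\gamma\le0$, these functions are nonincreasing in $\gamma$. Let $c_\gamma=\|v_\gamma\|_\infty$. If $c_\gamma$ stays bounded as $\gamma\uparrow1$, the pointwise limit $u$ satisfies $u=\min\{0,\mathcal Tu-J\}\le\mathcal Tu-J$, as required.

We prove that $c_\gamma$ is bounded by strong induction on $\dim\mathcal F$. Suppose instead that $c_\gamma\to\infty$. The functions $Pv_\gamma/c_\gamma$ lie in the unit ball of the finite-dimensional space $\mathcal F$. Along some sequence $\gamma\uparrow1$, they converge uniformly to a function $f\in\mathcal F$ with $-1\le f\le0$.

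Dividing the fixed-point equation by $c_\gamma$ shows that $v_\gamma/c_\gamma$ converges uniformly, along the same sequence, to $\phi=\max_af(\cdot,a)$. Consequently,
$$f=P\phi,\qquad\inf\phi=-1 .$$

*Case 1: $f\equiv-1$.* This is the only possibility when $\dim\mathcal F=1$, because $\mathcal F$ then consists of constants. Here $v_\gamma\le-1$ everywhere for some $\gamma$. The minimum with $0$ is then inactive, and so
$$\mathcal Tv_\gamma\le v_\gamma+J-(1-\gamma).$$
Iterating this inequality shows that every policy has gain at most $J-(1-\gamma)$. This contradicts the hypothesis.

*Case 2: $f\not\equiv-1$.* Let $\mathcal Z=\{x:\phi(x)=-1\}$. We first show that $\mathcal Z$ is nonempty. By (2), every $p(\cdot|x,a)$ is at most the finite measure $\nu=\sum_i|\mu_i|$. Given $\eta>0$, choose $x$ with $\phi(x)\le-1+\eta/2$. For any action $a$, we then have $P(\phi+1)(x,a)\le\eta/2$. Markov's inequality gives
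$$\nu(\{\phi\le-1+\eta\})\ge p(\{\phi\le-1+\eta\}\,|\,x,a)\ge\tfrac12 .$$
Letting $\eta\downarrow0$ yields $\nu(\mathcal Z)\ge1/2$.

For $x\in\mathcal Z$, every action has $P\phi(x,a)=-1$, and hence $p(\mathcal Z|x,a)=1$. The restriction to $\mathcal Z$ is therefore a linear MDP that satisfies the hypothesis of the theorem. Its fixed points are the restrictions of the functions $v_\gamma$.

The nonzero function $f+1\in\mathcal F$ vanishes on $\mathcal Z\times\mathcal A$, so the restricted feature space has smaller dimension. By induction, $v_\gamma$ stays bounded on $\mathcal Z$. This contradicts $v_\gamma/c_\gamma\to-1$ on $\mathcal Z$. ∎

**Proof of Corollary 10.** Take $u$ from Theorem 9 with $J=J^*$, and let $h=\max\{1,\operatorname{sp}(u)\}$. The MDP is $(J^*,h,2h)$-regular. If $h\le B=\sqrt T/d$, Theorem 4 gives $\operatorname{Reg}_T=\widetilde O(dh\sqrt T)$. Otherwise $dh\sqrt T>T$, and the claim follows from $\operatorname{Reg}_T\le2T$. ∎
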